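# THE COMPUTER TIME NEEDED TO OUTPERFORM A SIMULATION ESTIMATOR UNDER EVERY CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two simulators produce independent unbiased replications of the same vector, and each replication takes a random amount of computer time. We ask by what factor the budget of the first must be multiplied for it to be at least as good as the second under all convex losses at once, at every large budget. For bounded outputs, finite mean run times and a condition on the supports, we find the critical factor in three regimes. If one run time has an exponential moment (and a mild tail condition holds), the factor is determined by variance times mean run time and by the large deviations exponents. If both run times are heavy tailed, these exponents vanish and other quantities take their place. We identify them for stretched exponential tails and, under a restriction on the dependence between output and run time, for regularly varying tails.

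## 1 INTRODUCTION

Suppose that a vector $\alpha$ can be computed by averaging independent copies of either $X$ or $Y$, and that one copy takes a random time $\tau_X$ or $\tau_Y$, respectively. Write $\alpha_X(c)$ and $\alpha_Y(c)$ for the two averages obtained with a computer budget $c$.

There are two established ways to compare them. Hammersley and Handscomb (1964) and Glynn and Whitt (1992) use the variance multiplied by the mean run time, which governs errors of order $c^{-1/2}$. Glynn and Juneja (2008) use the exponential rate at which the probability of an error of fixed size decays. They point out that this rate is zero when the run time is heavy tailed. Each criterion refers to errors of one size, and it is not clear what the two together guarantee to a user whose loss function is unspecified.

We therefore ask when $X$ is better than $Y$ for every convex loss. Write $U\le_{cx}U'$ if $E\phi(U)\le E\phi(U')$ for all real valued convex $\phi$, and define the *exchange rate*

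$$\rho=\inf\{r>0:\ \alpha_X(rc)\le_{cx}\alpha_Y(c)\text{ for all sufficiently large }c\}.\tag{1}$$

The budget beyond which the comparison holds is not allowed to depend on the loss. By Strassen (1965), the comparison means that the estimators can be coupled so that $\alpha_Y(c)$ equals $\alpha_X(rc)$ plus noise of conditional mean zero. Andrieu and Vihola (2016) use the same order to rank pseudo-marginal algorithms.

Let $\rho_0$ be the largest ratio, over directions, of variance times mean run time for $X$ to the same product for $Y$. For bounded outputs and finite mean run times, under the support condition in Assumption 1, we show that $\rho=\max(\rho_0,\rho_1)$, with $\rho_1$ as follows.

- If at least one run time has an exponential moment, $\rho_1$ is the supremum of the ratio of the two Glynn–Juneja exponents. A mild condition on the tail of $\tau_Y$ is used when the supports touch.
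- If $-\log P(\tau_X>t)\sim\gamma_Xt^\xi$ and $-\log P(\tau_Y>t)\sim\gamma_Yt^\xi$ with $0<\xi<1$, then $\rho_1=(\gamma_Y/\gamma_X)^{1/\xi}$. This term does not involve the outputs.
- If the tails are regularly varying with index $-\nu<-1$ and limiting ratio $\kappa$, and the dependence satisfies Assumption 2, then $\rho_1=(\kappa\Theta)^{1/\nu}$. Here $\Theta$ compares the losses of the two sample means, summed over all sample sizes.

For example, suppose that the error of every replication is halved at no cost in time. The central limit theorem suggests that a quarter of the budget now suffices. With stretched exponential run times, however, $\rho=1$. With the heavier, regularly varying run times, $\rho$ lies between $4^{-1/\nu}$ and $2^{-1/\nu}$. The value of variance reduction is thus not monotone in the weight of the tail.

The main difficulty is that the number of completed replications is random and depends on their values. We handle this by observing that the estimator is a reverse martingale in the budget. Section 2 states the results and gives the main arguments. The supporting estimates are proved in the appendix, Section 3.

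The closest earlier work concerns a fixed number of samples. Aubrun and Nechita (2009) and Fritz (2020) compare long random walks in the usual stochastic order. Mu et al. (2021) compare repeated binary experiments in the Blackwell order and express their dominance ratio through Rényi divergences. Definition (1) is modeled on that ratio. In these works the answer is read off from cumulant generating functions, and Theorem 1 is of the same kind. Theorems 2 and 3 treat regimes, created by the random run times, in which the large deviations exponents are identically zero.

## 2 FRAMEWORK

### 2.1 Preliminaries

Throughout, $X$ and $Y$ are bounded random vectors in $\mathbb R^d$ with nonsingular covariance matrices and a common mean, which we take to be $0$. The run times are positive and have finite means. Output and run time may be dependent. We introduce notation for $X$, use the same for $Y$, and omit subscripts in statements that apply to both.

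Let $((X_i,\tau_i):i\ge1)$ be i.i.d. copies of $(X,\tau_X)$. Put

$$\bar X_n=\frac1n\sum_{i\le n}X_i,\qquad T_n=\sum_{i\le n}\tau_i,\qquad N(c)=\sup\{n\ge0:T_n\le c\},$$

and

$$\alpha_X(c)=\bar X_{M(c)},\qquad M(c)=\max(1,N(c)).$$

Thus the first replication is always completed. This convention, from Glynn and Heidelberger (1990), makes the estimator unbiased. It differs from that of Glynn and Juneja (2008) only when $N(c)=0$.

Some further notation is used repeatedly.

- $\bar F_X(t)=P(\tau_X>t)$, $\mu_X=E\tau_X$ and $V_X=\mu_X\operatorname{Cov}(X)$.
- $K_X$ is the convex hull of the support of $X$.
- $\rho_0=\max_{u\ne0}u^TV_Xu/u^TV_Yu$. We choose coordinates with $V_Y=I$, so that $V_X\le\rho_0I$.
- $\Phi$ is the set of convex $\phi:\mathbb R^d\to[0,\infty)$ with $\phi(0)=0$, and $g_X(n)=E\phi(\bar X_n)$.
- $C$ is a positive constant that may change between appearances and never depends on $c$ or $\phi$.

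By Glynn and Whitt (1992) and the Cramér–Wold device, $\sqrt c\,\alpha(c)$ converges in law to a centered Gaussian vector with covariance $V$. Every convex function differs from a member of $\Phi$ by an affine function, so it suffices to test (1) on $\Phi$.

**Assumption 1** *There is $p>0$ such that $P(Y\in H)\ge p$ for every closed half-space $H$ that meets $K_X$.*

This holds if $K_X$ lies in the interior of $K_Y$. It also holds if $Y$ takes finitely many values and $K_X\subset K_Y$. For $d=1$, it says that each endpoint of $K_X$ is interior to $K_Y$ or is an atom of $Y$. Section 2.3 shows that it cannot be weakened to $K_X\subset K_Y$.

A convex function is at least $\phi(x)$ on some closed half-space whose boundary contains $x$. Hence, for $\phi\in\Phi$, any random vector $U$ and any event $A$,

$$E[\phi(U);A]\ge\phi(x)\inf_{|u|=1}P(u\cdot(U-x)\ge0,\ A).\tag{2}$$

In particular, Assumption 1 gives

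$$\sup_{K_X}\phi\le g_Y(1)/p.\tag{3}$$

If the second replication takes longer than $c$, the estimator equals the first output. Therefore

$$E\phi(\alpha(c))\ge\bar F(c)\,g(1).\tag{4}$$

Let $\mathcal G_c$ be the $\sigma$-algebra generated by $M(c)$, the unordered collection of the first $M(c)$ pairs, and the sequence of later pairs. The next lemma develops the exchangeability argument of Pathak (1976) and Glynn and Heidelberger (1990).

**Lemma 1** *The $\sigma$-algebras $\mathcal G_c$ decrease in $c$, and $\alpha(c)=E[X_1\mid\mathcal G_c]$. Moreover, for convex $\phi$ and $n\ge1$:*

*(a) If $A\in\mathcal G_c$ and $A\subset\{N(c)\ge n\}$, then $E[\phi(\alpha(c));A]\le E[\phi(\bar X_n);A]$.*

*(b) If $A\subset\{T_n>c\}$ is determined by the unordered collection of the first $n$ pairs, then $E[\phi(\alpha(c));A]\ge E[\phi(\bar X_n);A]$.*

**Proof.** The data generating $\mathcal G_c$ determine those generating $\mathcal G_{c'}$ for $c'>c$. The event $\{M(c)=k\}$ is invariant under permutations of the first $k$ pairs. Given $\mathcal G_c$, the first $M(c)$ pairs are therefore in uniformly random order. So $E[\bar X_n\mid\mathcal G_c]=\alpha(c)$ on $\{M(c)\ge n\}$. Taking $n=1$ gives the first claim, and Jensen's inequality gives (a).

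On $\{T_n>c\}$ we have $M(c)\le n$, so every $A$ as in (b) belongs to $\mathcal G_c$. Hence $E[\alpha(c);A]=E[X_1;A]=E[\bar X_n;A]$. On $\{T_n>c\}$, the conditional mean of $\alpha(c)$ given the unordered first $n$ pairs is thus $\bar X_n$. Jensen's inequality gives (b). ■

It follows that $\alpha(c')\le_{cx}\alpha(c)\le_{cx}X$ for $c'>c$, and that $g(n)$ is non-increasing. Lemmas 2–5 are proved in the appendix.

**Lemma 2** $\rho\ge\rho_0$.

**Lemma 3** *(a) Let $D=\operatorname{ess\,sup}|X|$. If $\eta\ge0$ and $Ee^{\theta\cdot(X-x)+\eta(\tau\wedge c)}\le1$, then*

$$P(\theta\cdot(\alpha(c)-x)\ge0)\le e^{|\theta|(D+|x|)-\eta c}.$$

*(b) Suppose that $Ee^{\gamma\tau^\xi}<\infty$ for some $\gamma>0$ and $0<\xi\le1$. If $0<\gamma'<\gamma$ and $v$ exceeds the largest eigenvalue of $V$, there are $\epsilon>0$ and $C$ such that*

$$P(|\alpha(c)|\ge z)\le C\exp\big(-\min\{cz^2/(2v),\ \gamma'c^\xi\}\big),\qquad 0<z\le\epsilon,\ c>0.$$

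The next lemma goes in the other direction: it bounds the values of a loss function by its expectation under $Y$. Fix $B$ with $E(\tau_Y-B)^+\le\mu_Y/8$, and put $\zeta=1/(4B)$, so that $\zeta<1/\mu_Y$. Define

$$L_c\phi=E\phi(\alpha_Y(c)),\qquad L_c^*\phi=E[\phi(\alpha_Y(c));N_Y(c)\ge\zeta c].$$

**Lemma 4** *For each $s>1$ there are $\epsilon>0$ and $C$ such that, for all large $c$,*

$$\phi(x)\le Ce^{sc|x|^2/2}L_c^*\phi,\qquad |x|\le\epsilon,\ \phi\in\Phi.$$

Such pointwise bounds lead to a comparison that is uniform in the loss.

**Lemma 5** *Let $r>\rho_0$, and let $\Lambda_c$ stand for either $L_c$ or $L_c^*$. Suppose there are events $A_c$ and uniformly integrable nonnegative random variables $W_c$ such that, for all large $c$ and all $\phi\in\Phi$,*

$$\phi(\alpha_X(rc))I(A_c)\le W_c\,\Lambda_c\phi.$$

*Then there is $\lambda<1$ such that $E[\phi(\alpha_X(rc));A_c]\le\lambda\Lambda_c\phi$ for all large $c$ and all $\phi\in\Phi$.*

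**Lemma 6** *If $\tau_X$ has an exponential moment and $r>\rho_0$, there are $\epsilon>0$ and $\lambda<1$ such that, for all large $c$ and all $\phi\in\Phi$,*

$$E[\phi(\alpha_X(rc));|\alpha_X(rc)|\le\epsilon]\le\lambda L_c^*\phi.$$

**Proof.** Choose $s>1$ and $v>\rho_0$ with $sv<r$, and write $U=\alpha_X(rc)$. By Lemma 4, the pointwise bound in Lemma 5 holds with $A_c=\{|U|\le\epsilon\}$ and $W_c=Ce^{sc|U|^2/2}I(A_c)$. For small $\epsilon$, Lemma 3(b) with $\xi=1$ gives $P(W_c\ge w)\le Cw^{-r/(sv)}$. So the $W_c$ are uniformly integrable. ■

### 2.2 Run Times With an Exponential Moment

For $x\ne0$ define

$$J_X(x)=\sup\{\eta\ge0:\ Ee^{\theta\cdot(X-x)+\eta\tau_X}<1\text{ for some }\theta\in\mathbb R^d\}.$$

For $d=1$ and $x>0$, this is the exponent $\eta^*$ of Glynn and Juneja (2008) whenever their Assumption 1 holds. It is positive if $\tau_X$ has an exponential moment and is identically zero otherwise.

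**Theorem 1** *Suppose that Assumption 1 holds and that at least one of $\tau_X,\tau_Y$ has an exponential moment. If $K_X$ meets the boundary of $K_Y$, suppose also that $\lim_{t\to\infty}t^{-1}\log\bar F_Y(t)$ exists in $[-\infty,0]$. Then*

$$\rho=\max\Big\{\rho_0,\ \sup_{x\in K_X\setminus\{0\}}\frac{J_Y(x)}{J_X(x)}\Big\}.$$

The numerator is finite by Lemma 7 below. We use the conventions $a/\infty=0$ and $a/0=\infty$ for $a>0$.

Two properties of $J$ are needed. First, let $0\le\eta<J(x)$. The strict inequality in the definition of $J$ survives when $x$ is replaced by $x'=x-\delta\theta$ with $\delta>0$ small. By Lemma 3(a), the half-space $H=\{z:\theta\cdot(z-x')\ge0\}$ satisfies

$$x\in\operatorname{int}H,\qquad P(\alpha(c)\in H)\le Ce^{-\eta c}.\tag{5}$$

Second, by Jensen's inequality, $Ee^{\theta\cdot(X-x)+\eta\tau}<1$ implies $\theta\cdot x>0$. So $J$ is non-decreasing along rays from $0$. It is also lower semicontinuous, and hence

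$$J(ax)\uparrow J(x)\quad\text{as }a\uparrow1.\tag{6}$$

The following counterpart of Lemma 4 for large deviations is proved in the appendix.

**Lemma 7** *Let $x\ne0$, and suppose that one of the following holds.*

*(i) $x$ is interior to $K_Y$.*

*(ii) $x\in K_X$, Assumption 1 holds, and $\lim t^{-1}\log\bar F_Y(t)$ exists in $[-\infty,0]$.*

*Then $J_Y(x)<\infty$. For each $\eta>J_Y(x)$ there is a neighborhood $O$ of $x$, relative to $K_X$ in case (ii), such that for all large $c$,*

$$\phi(y)\le e^{\eta c}L_c\phi,\qquad y\in O,\ \phi\in\Phi.$$

Case (i) involves only one simulator, so it applies equally to $X$.

**Proof. [Theorem 1]** For the lower bound, suppose that $\alpha_X(rc)\le_{cx}\alpha_Y(c)$ for all large $c$. Let $x\ne0$ be interior to $K_X$, and take $0\le\eta<J_Y(x)$ and $\eta'>J_X(x)$. With $\theta$ and $x'$ from (5) for $Y$, put $\phi(z)=(\theta\cdot(z-x'))^+$. Then $\phi\in\Phi$ and $\phi(x)>0$. Lemma 7(i), applied to $X$, gives

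$$\phi(x)e^{-\eta'rc}\le E\phi(\alpha_X(rc))\le L_c\phi\le Ce^{-\eta c}.$$

Hence $rJ_X(x)\ge J_Y(x)$, an inequality that is trivial if $J_Y(x)=0$. By (6) it extends to all of $K_X\setminus\{0\}$. Together with Lemma 2, this proves the lower bound.

For the upper bound, let $r$ be a finite number exceeding the claimed value. Then $\tau_X$ has an exponential moment, since otherwise the supremum would be infinite. Take $\epsilon$ and $\lambda$ from Lemma 6.

For each $x\in K_X$ with $|x|\ge\epsilon$, choose $J_Y(x)<\eta<\eta'<rJ_X(x)$. By Lemma 7 and (5), $x$ has a neighborhood $O$ in $K_X$ such that

$$E[\phi(\alpha_X(rc));\alpha_X(rc)\in O]\le Ce^{-(\eta'-\eta)c}L_c\phi$$

for all large $c$ and all $\phi\in\Phi$. Finitely many such neighborhoods cover $K_X\cap\{|x|\ge\epsilon\}$. Adding the bound of Lemma 6 gives $E\phi(\alpha_X(rc))\le(\lambda+o(1))L_c\phi$, uniformly in $\phi$. ■

As an illustration, let both outputs be Bernoulli with parameter $q\le1/2$, before centering. Let $\tau_Y=1$, and let $\tau_X$ be an independent exponential variable with mean one. Then $\rho_0=1$, $J_Y$ is the Cramér rate function, and $J_X=1-e^{-J_Y}$. The largest value of $J_Y$ on the range of the outputs is $\log(1/q)$, so

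$$\rho=\frac{\log(1/q)}{1-q}.$$

Randomness in the run time alone thus costs a factor $2\log2$ for a fair coin, and an unbounded factor as the event becomes rare.

### 2.3 Run Times With Stretched Exponential Tails

We now turn to cases in which $J_X=J_Y=0$.

**Theorem 2** *Suppose that Assumption 1 holds and that*

$$-\log\bar F_X(t)\sim\gamma_Xt^\xi,\qquad-\log\bar F_Y(t)\sim\gamma_Yt^\xi,$$

*where $0<\xi<1$ and $\gamma_X,\gamma_Y\in(0,\infty)$. Then*

$$\rho=\max\{\rho_0,\ (\gamma_Y/\gamma_X)^{1/\xi}\}.$$

**Proof.** For the lower bound, suppose that $\alpha_X(rc)\le_{cx}\alpha_Y(c)$ for all large $c$. Fix $\gamma'\in(0,\gamma_Y)$, and let $\phi(x)=(|x|-z)^+$ with $z>0$ small. Then $g_X(1)>0$. By (4) and Lemma 3(b),

$$\bar F_X(rc)\,g_X(1)\le L_c\phi\le Ce^{-\gamma'c^\xi}$$

for large $c$. Hence $\gamma_Xr^\xi\ge\gamma_Y$. Lemma 2 supplies the other term.

For the upper bound, let $r$ exceed the claimed value. Choose $s>1$ and $v>\rho_0$ with $sv<r$, and choose $\gamma_Y<\gamma_1<\gamma_2<\gamma_Xr^\xi$. Define $z_c>0$ by $scz_c^2/2=\gamma_1c^\xi$, so that $z_c\to0$.

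By (3) and (4), $\phi\le e^{\gamma_1c^\xi}L_c\phi$ on $K_X$ for large $c$. Combining this with Lemma 4 gives

$$\phi(\alpha_X(rc))\le CW_cL_c\phi,\qquad W_c=\exp\big(sc\min\{|\alpha_X(rc)|,z_c\}^2/2\big).$$

Put $q=\min\{r/(sv),\gamma_2/\gamma_1\}>1$. For $z\le z_c$, Lemma 3(b) gives

$$P(|\alpha_X(rc)|\ge z)\le Ce^{-\min\{rcz^2/(2v),\,\gamma_2c^\xi\}}\le Ce^{-qscz^2/2}.$$

Thus $P(W_c\ge w)\le Cw^{-q}$. Lemma 5, with $A_c$ the whole space, completes the proof. ■

The theorem fails if Assumption 1 is replaced by $K_X\subset K_Y$. Let $X$ be uniform on $[-1,1]$, let $Y$ have density $1-|y|$ there, and let the run times be as in Theorem 2. For $\phi(x)=(x-a)^+$ with $0<a<1$, Lemma 1 and (4) give

$$E\phi(\alpha_X(rc))\ge\bar F_X(rc)(1-a)^2/4,\qquad L_c\phi\le(1-a)^3/6.$$

Letting $a\uparrow1$ shows that $\rho=\infty$.

### 2.4 Run Times With Regularly Varying Tails

Here constant factors in the expected loss affect the answer, and logarithmic estimates no longer suffice.

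**Assumption 2** *The tails $\bar F_X$ and $\bar F_Y$ are regularly varying with index $-\nu$, where $\nu>1$, and $\bar F_X(t)/\bar F_Y(t)\to\kappa\in(0,\infty)$. For $Z=X$ and $Z=Y$ there is a bounded function $h_Z$ such that*

$$\operatorname{ess\,sup}\Big|\frac{P(\tau_Z>t\mid Z)}{\bar F_Z(t)}-h_Z(Z)\Big|\to0\qquad\text{as }t\to\infty.$$

Independence of output and run time corresponds to $h_Z=1$. In general $Eh_Z(Z)=1$. Dependence conditions of this form are used in risk theory; see Asimit and Badescu (2010).

Let $\Phi_0$ consist of the members of $\Phi$ that vanish near $0$. Define

$$G_X^n\phi=E[h_X(X)\phi(X)]+\sum_{1\le k<n}g_X(k),\qquad G_X\phi=\lim_{n\to\infty}G_X^n\phi.$$

For $\phi\in\Phi_0$ the limit is finite, by Hoeffding's inequality. Put

$$\Theta=\sup\{G_X\phi/G_Y\phi:\ \phi\in\Phi_0,\ G_Y\phi>0\}.$$

By (3), $G_Y\phi=0$ implies $G_X\phi=0$.

**Theorem 3** *Under Assumptions 1 and 2,*

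$$\rho=\max\{\rho_0,\ (\kappa\Theta)^{1/\nu}\}.$$

The sum in $G$ arises because a single long replication can freeze the estimator after any number of completed ones. Lemma 8 makes this precise, uniformly in the loss. Lemma 9 separates this effect from the Gaussian fluctuations. Both are proved in the appendix.

**Lemma 8** *Under Assumption 2, for either simulator and each $\delta\in(0,1/2)$, there are $\delta_1>0$ and $C$ such that the following hold for all large $t$, all integers $2\le n\le\delta_1t$ and all $\phi\in\Phi$:*

$$(1-\delta)\bar F(t)G^n\phi\le E[\phi(\alpha(t));N(t)<n]\le(1+\delta)\bar F(t)G^n\phi,\tag{7}$$

$$E[\phi(\alpha(t));N(t)\ge n]\le g(m)+Ct\bar F(t)g(n),\qquad m=\lfloor(1-\delta)t/\mu\rfloor.\tag{8}$$

**Lemma 9** *Under Assumptions 1 and 2, fix $\delta_2,\omega>0$ and let $n=\lfloor\delta_2c\rfloor$. There is $C_\omega$ such that the following holds for all large $c$ and all $\phi\in\Phi$. With $b=C_\omega L_c^*\phi$, the function $\phi_b=(\phi-b)^+$ belongs to $\Phi_0$, and*

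$$c\,E\phi_b(\bar X_n)+\sum_{k\ge n}E\phi_b(\bar Y_k)\le\omega\,G_Y^n\phi.$$

**Proof. [Theorem 3]** Fix $\phi\in\Phi_0$ and take $n=\lfloor\delta_1t\rfloor$ in Lemma 8. The right side of (8) is then exponentially small in $t$. Since $\delta$ is arbitrary,

$$E\phi(\alpha(t))/\bar F(t)\to G\phi.$$

If $\alpha_X(rc)\le_{cx}\alpha_Y(c)$ for all large $c$, it follows that $\kappa r^{-\nu}G_X\phi\le G_Y\phi$. Together with Lemma 2, this proves the lower bound.

For the upper bound, let $r$ be a finite number exceeding the claimed value. Choose $\delta\in(0,1/2)$ so that

$$(1-\delta)r>\rho_0,\qquad(1+\delta)\kappa\Theta r^{-\nu}<1-\delta.\tag{9}$$

Let $n=\lfloor\delta_2c\rfloor$, where $\delta_2\le\zeta$ is small enough for Lemma 8 to apply to $X$ at time $rc$ and to $Y$ at time $c$. For an arbitrary $\phi\in\Phi$ write $\Gamma=G_Y^n\phi$, and let $f=\bar F_Y(c)$. All estimates below hold for large $c$, uniformly in $\phi$.

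The events $\{N_Y(c)<n\}$ and $\{N_Y(c)\ge\zeta c\}$ are disjoint, so (7) gives

$$L_c\phi\ge(1-\delta)f\Gamma+L_c^*\phi.\tag{10}$$

With $m=\lfloor(1-\delta)rc/\mu_X\rfloor$, Lemma 8 also gives

$$E\phi(\alpha_X(rc))\le(1+\delta)\bar F_X(rc)G_X^n\phi+Ccf\,g_X(n)+g_X(m).\tag{11}$$

To bound the last term, apply Lemma 6 to the simulator with output $X$ and constant run time $\mu_X$, at budget $(1-\delta)rc$. Its estimator is $\bar X_m$. On $\{|\bar X_m|>\epsilon\}$, use (3) and Hoeffding's inequality. Since $g_Y(1)\le\Gamma$, for some $\lambda<1$ we obtain

$$g_X(m)\le\lambda L_c^*\phi+Ce^{-c/C}g_Y(1)\le\lambda L_c^*\phi+o(1)f\Gamma.$$

For the other two terms, use $\phi_b\le\phi\le\phi_b+b$ and Lemma 9:

$$G_X^n\phi\le G_X\phi_b+nb\le\Theta G_Y\phi_b+nb\le\Theta(1+\omega)\Gamma+nb,$$

$$c\,g_X(n)\le\omega\Gamma+cb.$$

Substitution in (11) yields

$$E\phi(\alpha_X(rc))\le\big[(1+\delta)(1+\omega)\kappa\Theta r^{-\nu}+C\omega+o(1)\big]f\Gamma+\big[\lambda+CC_\omega cf\big]L_c^*\phi,$$

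where $C$ does not depend on $\omega$. By (9), we can fix $\omega$ so that the first bracket is eventually below $1-\delta$. Since $\nu>1$, we have $cf\to0$, so the second bracket is eventually below $1$. Comparison with (10) finishes the proof. ■

The heavy-tailed theorems limit what variance reduction can achieve.

**Corollary 1** *Suppose that $\tau_X$ and $\tau_Y$ have the same distribution. Under the conditions of Theorem 2, $\rho\ge1$. Under those of Theorem 3, $\rho\ge\rho_0^{1/\nu}$. If, in addition, $(X,\tau_X)=(wY,\tau_Y)$ with $0<w<1$, then $\rho=1$ in the first case and*

$$w^{2/\nu}\le\rho\le w^{1/\nu}$$

*in the second.*

**Proof.** The assertions for Theorem 2 are immediate. For Theorem 3, let $\phi(x)=(u\cdot x-a)^+$ and $\sigma^2=\operatorname{var}(u\cdot X)$, and let $Z$ be standard Gaussian. As $a\downarrow0$, a computation like that of Heyde (1975) gives

$$a\sum_{k\ge1}g_X(k)=\int_0^\infty E\big(u\cdot\bar X_{\lceil t/a^2\rceil}/a-1\big)^+dt\ \to\ \int_0^\infty E(\sigma Z/\sqrt t-1)^+dt=\frac{\sigma^2}2.$$

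Here Hoeffding's inequality dominates the integrand by $Ct^{-1/2}e^{-t/C}$. The same limit holds for $Y$ with its own variance. Since $\mu_X=\mu_Y$, it follows that $\Theta\ge\rho_0$, and $\kappa=1$.

If $X=wY$, then $\rho_0=w^2$. Also $\Theta\le w$, because $\phi(wx)\le w\phi(x)$. ■

## 3 APPENDIX

### 3.1 Proofs for Section 2.1

**Proof. [Lemma 2]** We first show that $\sqrt c\,|\alpha_Y(c)|$ is uniformly integrable as $c\to\infty$. Lemma 1(a), Hölder's inequality and Markov's inequality give

$$E[|\alpha_Y(c)|;k\le N(c)<2k]\le(E|\bar Y_k|^4)^{1/4}P(T_{2k}>c)^{3/4}\le Ck^{1/4}c^{-3/4}.$$

Also $P(N(c)=0)\le\mu_Y/c$. Let $n$ be the power of two in $(\delta c/2,\delta c]$. Summing over powers of two $k<n$ gives

$$\sqrt c\,E[|\alpha_Y(c)|;N(c)<n]\le C\delta^{1/4}+o(1).$$

Lemma 1(a) also gives $cE[|\alpha_Y(c)|^2;N(c)\ge n]\le C/\delta$. As $\delta>0$ is arbitrary, uniform integrability follows.

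Now test (1) with $\phi(x)=|u\cdot x|$ and multiply by $\sqrt c$. The central limit theorem, with Fatou's lemma for $X$, gives $u^TV_Xu/r\le u^TV_Yu$ for every admissible $r$. ■

**Proof. [Lemma 3]** For (a), the process

$$\exp\sum_{i\le n}\big(\theta\cdot(X_i-x)+\eta(\tau_i\wedge c)\big)$$

is a nonnegative supermartingale starting at $1$. On the event in question, its value at the stopping time $N(c)+1$ is at least $e^{\eta c-|\theta|(D+|x|)}$. Markov's inequality gives the claim.

For (b), let $v_0$ be the largest eigenvalue of $V$, and choose $a\in(0,1)$ with $a^2/v_0>1/v$. There is a finite set of unit vectors such that every $y$ satisfies $u\cdot y\ge a|y|$ for some $u$ in the set. For each such $u$, take

$$x=azu,\qquad\theta=\mu x/v_0,\qquad\eta=\min\{z^2/(2v),\gamma'c^{\xi-1}\}.$$

Then $\eta(\tau\wedge c)\le\gamma'\tau^\xi$, and therefore

$$e^{\eta(\tau\wedge c)}\le1+\eta\tau+\eta^2\tau^2e^{\gamma'\tau^\xi}.$$

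The right side is integrable. Uniformly in $c$, we obtain

$$\log Ee^{\theta\cdot(X-x)+\eta(\tau\wedge c)}\le-\frac{\mu a^2z^2}{2v_0}+\frac{\mu z^2}{2v}+O(z^3),$$

which is negative for small $z$. Apply (a) and sum over $u$. ■

**Proof. [Lemma 4]** Write $\mu=\mu_Y$, fix a small $\delta>0$, and let $n=\lceil(1+\delta)c/\mu\rceil$. The event

$$A=\Big\{T_n>c,\ \sum_{i\le n}(\tau_i-B)^+\le c/2\Big\}$$

is symmetric in the first $n$ pairs. For large $c$ it implies $N(c)\ge\zeta c$, because $B\lceil\zeta c\rceil\le c/2$. By Lemma 1(b) and (2),

$$L_c^*\phi\ge\phi(x)\inf_{|u|=1}P(u\cdot(\bar Y_n-x)\ge0,\ A).\tag{12}$$

Let $\psi(\theta)=\log Ee^{\theta\cdot Y}$. For small $x$, choose $\theta$ so that $Y$ has mean $x$ under $dQ=e^{\theta\cdot Y-\psi(\theta)}dP$. We also write $Q$ for the corresponding product measure. Since $\operatorname{Cov}(Y)=I/\mu$,

$$|\theta|=O(|x|),\qquad\theta\cdot x-\psi(\theta)=\mu|x|^2/2+O(|x|^3).$$

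Choose $\epsilon$ so that the one-step density lies within $\delta/4$ of $1$ for $|x|\le\epsilon$. The run time is uniformly integrable under these measures, so the weak law gives $Q(A)\to1$ uniformly in $x$. The Berry–Esseen theorem gives $Q(u\cdot(\bar Y_n-x)\ge0)\to1/2$ uniformly in $u$ and $x$. By Chebyshev's inequality, $Q(|\bar Y_n-x|\le R/\sqrt n)\ge7/8$ for a constant $R$.

For large $c$, the intersection of these three events has $Q$-probability at least $1/4$. Changing measure on it shows that the probability in (12) is at least

$$\tfrac14\exp\big(-n(\theta\cdot x-\psi(\theta))-R\sqrt n|\theta|\big).$$

Finally, $R\sqrt n|\theta|\le\delta n\mu|x|^2+C$. If $\delta$ and $\epsilon$ are small enough, the last display is at least $C^{-1}e^{-sc|x|^2/2}$. ■

**Proof. [Lemma 5]** Put $\lambda_0=\sqrt{\rho_0/r}$ and fix $\lambda\in(\lambda_0,1)$. The desired inequality is trivial when $\Lambda_c\phi=0$. So if the lemma fails, there are $c_j\to\infty$ and $\phi_j\in\Phi$ with

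$$\Lambda_{c_j}\phi_j=1,\qquad E[\phi_j(\alpha_X(rc_j));A_{c_j}]>\lambda.$$

By Lemma 4, the convex functions $f_j(z)=\phi_j(z/\sqrt{c_j})$ are eventually uniformly bounded on each compact set. Along a subsequence, they converge locally uniformly to some $f\in\Phi$.

Let $Z$ and $Z'$ be centered Gaussian vectors with covariances $I$ and $V_X/r$. Since $P(N_Y(c)\ge\zeta c)\to1$, the central limit theorem and Fatou's lemma give $Ef(Z)\le1$. The central limit theorem for $X$ and the uniform integrability of $W_c$ give $Ef(Z')\ge\lambda$.

But $V_X/r\le\lambda_0^2I$, so $\lambda_0Z$ is distributed as $Z'$ plus an independent centered vector. Hence

$$Ef(Z')\le Ef(\lambda_0Z)\le\lambda_0Ef(Z)\le\lambda_0,$$

a contradiction. ■

### 3.2 Proofs for Section 2.2

**Proof. [Lemma 7]** We first find a polytope $K$ and $p'>0$ such that

$$P(u\cdot(Y-y)\ge0)\ge p'\qquad\text{for all }y\in K\text{ and all }u.\tag{13}$$

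In case (i), take a small cube centered at $x$.

In case (ii), the uniform law of large numbers for half-spaces (Vapnik and Chervonenkis 1971) provides a finitely supported law $\pi$ within $p/4$ of the law of $Y$ on every closed half-space. Let $K$ be the set of $y$ for which every closed half-space containing $y$ has $\pi$-mass at least $3p/4$. By separation, $K$ is the intersection of the convex hulls of those subsets of $\operatorname{supp}\pi$ whose mass exceeds $1-3p/4$. It is therefore a polytope. It contains $K_X$ and satisfies (13) with $p'=p/2$.

If $t_0>0$ satisfies $P(\tau<t_0)\le p'/2$, then $Ee^{\theta\cdot(Y-x)+\eta\tau}\ge e^{\eta t_0}p'/2$ for all $\theta$ and all $\eta\ge0$. Thus $J_Y(x)<\infty$.

In case (ii), let $\gamma=-\lim t^{-1}\log\bar F_Y(t)$. If $\eta>\gamma$, the claim follows from (3) and (4). So in this case we may assume $\eta\le\gamma$.

Fix $\eta_1\in(J_Y(x),\eta)$. Since $\tau>0$,

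$$Ee^{\theta\cdot(Y-x)+\eta_1\tau}>1\qquad\text{for all }\theta.$$

In case (ii), define the finite measure $dP_1=e^{\eta_1\tau}dP$. In case (i), define $dP_1=e^{\eta_1\tau}I(\tau\le t_1)dP$, with $t_1$ so large that

$$\int e^{\theta\cdot(Y-x)}dP_1>1\qquad\text{for all }\theta.\tag{14}$$

Such a $t_1$ exists. The sets of $\theta$ violating (14) are closed and decrease to the empty set as $t_1\to\infty$. They are eventually bounded because $x$ is interior to $K_Y$, so one of them is empty.

We use the standard duality for relative entropy: for a finite nonzero measure $P_1$ and bounded $Y$,

$$\inf\{KL(Q\|P_1):E_QY=x\}=-\inf_\theta\log\int e^{\theta\cdot(Y-x)}dP_1,$$

and the left side is attained when finite. This follows from the theorems of Sanov and Cramér and the contraction principle (Dembo and Zeitouni 1998). In both cases it yields a probability law $Q$ with $E_QY=x$ and $KL(Q\|P_1)\le0$. As $\tau$ has an exponential moment under $P_1$, the mean $\bar t=E_Q\tau$ is finite. Hence

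$$KL(Q\|P)\le\eta_1\bar t.$$

Under $Q$, we have $Q(u\cdot(\bar Y_n-x)\ge0)\ge1/3$ for all $u$ and all large $n$. To see this, apply the Berry–Esseen theorem in the linear span of the support of $Y-x$; for $u$ orthogonal to that span the probability is one. The weak law for $\tau$ and for $\log(dQ/dP)$, followed by a change of measure, now gives

$$\inf_uP\big(u\cdot(\bar Y_n-x)\ge0,\ T_n>(1-\delta)n\bar t\big)\ge\tfrac14e^{-n(\eta_1\bar t+\delta)}\tag{15}$$

for each $\delta\in(0,1)$ and all large $n$.

Take $n=\lceil c/((1-\delta)\bar t)\rceil$ and $k=\lceil\delta n\rceil$. Near $x$, the polytope $K$ coincides with a cone with apex $x$. So there is a neighborhood $O$ of $x$ in $K$, independent of $c$, such that

$$y'=x+\frac{n+k}{k}(y-x)\in K\qquad\text{for }y\in O.$$

Note that $nx+ky'=(n+k)y$. Use (15) for the first $n$ replications, and (13) at $y'$ for each of the next $k$. Lemma 1(b) and (2) give

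$$L_c\phi\ge E[\phi(\bar Y_{n+k});T_{n+k}>c]\ge\tfrac14e^{-n(\eta_1\bar t+\delta)}(p')^k\phi(y).$$

For small $\delta$ and large $c$, this is at least $e^{-\eta c}\phi(y)$. ■

### 3.3 Proofs for Section 2.4

**Proof. [Lemma 8]** We use the following bound of Tang and Yan (2002). For i.i.d. nonnegative variables with a regularly varying tail $\bar H$ and a finite mean, and for each $a$ exceeding that mean, there is $C$ such that the sum of $k$ of them exceeds $t$ with probability at most $Ck\bar H(t)$ whenever $t\ge ak$.

Let $\mathcal X$ be the $\sigma$-algebra generated by all the outputs. Given $\mathcal X$, the run times are independent, and their tails are bounded by $\min(1,C\bar F)$. The bound just quoted therefore gives a constant $C_1$ with

$$P(T_k>t\mid\mathcal X)\le C_1k\bar F(t),\qquad k\le t/C_1.\tag{16}$$

Write $N=N(t)$. By Assumption 2, uniformly in $\phi$,

$$E[\phi(\alpha(t));N=0]=\bar F(t)\big(E[h(X)\phi(X)]+o(1)g(1)\big).\tag{17}$$

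For $1\le k<n$, the event $\{T_k\le t,\ \tau_{k+1}>t\}$ implies $N=k$. If $\delta_1\le1/C_1$, then (16) gives

$$E[\phi(\alpha(t));N=k]\ge\bar F(t)(1-t\bar F(t))g(k).$$

Since $t\bar F(t)\to0$, this proves the lower bound in (7).

For the upper bound, fix $\epsilon\in(0,1/2)$. First,

$$E[\phi(\alpha(t));N=k,\ T_k\le\epsilon t]\le\bar F((1-\epsilon)t)g(k).\tag{18}$$

It remains to treat the events $A_k=\{k\le N<2k,\ T_N>\epsilon t\}$, where $k<n$ is a power of two. On $A_k$, let $j\le N$ be the first index with $T_j>\epsilon t/2$. Since $T_{2k}>t$, either $T_{2k}-T_j>\epsilon t/2$ or $\tau_j\in((1-\epsilon)t,t]$.

Take $\delta_1\le\epsilon/(4C_1)$. By conditional independence and (16), the first alternative has conditional probability at most

$$\big(2C_1k\bar F(\epsilon t/2)\big)^2=o(1)k\bar F(t).$$

By Assumption 2 and a union bound over $j$, the second has conditional probability at most

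$$2k\bar F(t)\big(\|h\|_\infty((1-\epsilon)^{-\nu}-1)+o(1)\big).$$

Thus $P(A_k\mid\mathcal X)\le C\epsilon k\bar F(t)$ for large $t$, with $C$ independent of $\epsilon$. Since $A_k\in\mathcal G_t$, Lemma 1(a) gives

$$E[\phi(\alpha(t));A_k]\le E[\phi(\bar X_k);A_k]\le C\epsilon\bar F(t)\,kg(k).$$

As $g$ is non-increasing, the sum of $kg(k)$ over powers of two below $n$ is at most $2G^n\phi$. Adding (17) and (18), and taking $\epsilon$ small, proves the upper bound in (7).

For (8), reduce $\delta_1$ so that $n\le m$ and $\delta_1\le\delta/(2C_1)$. Two applications of Lemma 1(a) give

$$E[\phi(\alpha(t));N\ge n]\le g(m)+E[\phi(\bar X_n);T_m>t].$$

If $T_m>t$, then $T_n>\delta t/2$ or $T_m-T_n>(1-\delta/2)t$. By (16), the first event has conditional probability at most $Ct\bar F(t)$ given $\mathcal X$. The second is independent of $\bar X_n$ and has probability at most $Ct\bar F(t)$, by the bound of Tang and Yan. ■

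**Proof. [Lemma 9]** Fix $R\ge1$. By Lemma 4, we can choose $C_\omega$, depending on $R$, so that $\phi\le b$ on the ball of radius $R/\sqrt c$ for all large $c$. Then $\phi_b$ vanishes on this ball.

Lemma 4, applied to $Y$ with constant run time $\mu_Y$, also provides $A$ and $\epsilon>0$ such that for all large $\ell$,

$$\phi(x)\le Ae^{A\ell|x|^2}g_Y(\ell),\qquad|x|\le\epsilon.\tag{19}$$

Let $Z$ be $X$ or $Y$. By Hoeffding's inequality, $P(|\bar Z_k|>z)\le2de^{-akz^2}$ for some $a>0$. Take $\ell=\lfloor\delta_3c\rfloor$, with $\delta_3>0$ so small that $\ell<n$ and $4A\ell\le an$. For $k\ge n$, (19) and the Cauchy–Schwarz inequality give

$$E[\phi(\bar Z_k);R/\sqrt c<|\bar Z_k|\le\epsilon]\le Cg_Y(\ell)e^{-akR^2/(2c)}.$$

By convexity and symmetry,

$$E[\phi(\bar Z_k);|\bar Z_k|>\epsilon]\le E[\phi(Z_1);|\bar Z_k|>\epsilon]\le Ce^{-k/C}g_Y(1).$$

In the last step we conditioned on $Z_1$, applied Hoeffding's inequality to the other summands, and used (3) when $Z=X$.

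Summing over $k$, the left side of the inequality in Lemma 9 is at most

$$Cc\,g_Y(\ell)e^{-a\delta_2R^2/4}+o(1)g_Y(1),$$

with $C$ independent of $R$. Finally, $g_Y(1)\le G_Y^n\phi$ and $c\,g_Y(\ell)\le C\ell g_Y(\ell)\le CG_Y^n\phi$. Taking $R$ large, and then $c$ large, proves the lemma. ■
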